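# Sample-optimal simulation of collective quantum measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many copies of a quantum state can be saved by measuring them jointly. Any measurement on $n$ copies of a $d$-dimensional state of rank at most $r$ can be simulated by adaptive single-copy measurements on $O(ndr^2)$ copies: one learns the state to infidelity of order $1/n$ and computes the outcome distribution. We prove that this is optimal up to a constant for all $r\ge2$ and $n\gtrsim r^2$. The lower bound holds against every separable measurement, and for a measurement whose outcome has only $O(\ln d)$ bits. Hence the largest factor that collective measurements save in any task is $\Theta(dr^2)$, or $\Theta(d^3)$ without a promise on the rank. Previously known factors were at most linear in $d$. Measuring any fixed number of copies at a time does not reduce the worst-case overhead.

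**Table I.** Number $N$ of copies needed to simulate an arbitrary $n$-copy measurement with small constant error. The second row assumes $r\ge2$ and $n\ge\max(r^2,n_0)$. The third assumes $r\ge r_0$ and $n\ge tdr^6$. Here $n_0,r_0$ are absolute constants.

| | General $\rho$ | Rank at most $r$ | Previous result |
|---|---|---|---|
| Sufficient, adaptive | $O(nd^3)$ | $O(ndr^2)$ | $\tilde O(ndr^2)$, from [4, 5] |
| Necessary, adaptive or separable | $\Omega(nd^3)$ | $\Omega(ndr^2)$ | $N/n=\Omega(d)$, adaptive [4] |
| Necessary, $t$ copies at a time | $\Omega(nd^3)$ | $\Omega(ndr^2)$ | $N/n=\Omega(d/\sqrt t)$ [7, 8] |

Suppose an experiment calls for a joint measurement on $n$ copies of an unknown state $\rho$, but we can measure only one copy at a time. How many copies do we need to reproduce its outcome? One method always works. We perform tomography accurately enough to know $\rho^{\otimes n}$, and then run the experiment on paper. This costs about $nd^3$ copies. It seems wasteful, because the experiment may return only a few bits, and because in tomography itself joint measurements save only a factor of $d$.

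We show that in general nothing better is possible. We construct a measurement on $n$ copies, with at most $d^4$ outcomes, that cannot be simulated without entanglement from fewer than $\Omega(nd^3)$ copies. For states of rank at most $r$ the bound is $\Omega(ndr^2)$, again matching tomography. The construction also gives a search problem that a joint measurement solves with probability $0.99$ from $n$ copies, while separable measurements on $cndr^2$ copies solve it with probability at most $0.01$. For a system of $q$ qubits, the largest possible saving is therefore $\Theta(8^q)$. Table I collects the bounds.

*Notation.* We write $|Z|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|Z\|$ for the operator norm. Logarithms are natural, and $\tilde O$ hides logarithmic factors. The letters $c,C$ denote positive constants that do not depend on $n,d,r,t$.

## I. Measurement classes and accuracy measures

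A *collective* measurement on $n$ copies is any POVM $\{M_x\}$ on $(\mathbb C^d)^{\otimes n}$. We take its outcome set to be finite. We compare it with the following restricted procedures on $N$ copies, all of which may use randomness and unlimited classical computation.

- An *independent* measurement measures each copy with a POVM fixed in advance.
- An *adaptive* measurement measures the copies in turn, choosing each POVM from the earlier outcomes.
- A *separable* measurement is a POVM whose elements are sums of tensor products of $N$ positive semidefinite operators. This includes adaptive measurements and all protocols of local operations and classical communication among the copies.
- A *$t$-copy protocol* adaptively measures batches of at most $t$ fresh copies and keeps only classical information between batches.

A procedure *simulates* $\{M_x\}$ with error $\epsilon$ on rank $r$ if, for every $\rho$ of rank at most $r$, its output distribution is within total variation distance $\epsilon$ of $x\mapsto\operatorname{tr}(M_x\rho^{\otimes n})$. It need only produce one sample, and it may be tailored to $\{M_x\}$.

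A *search problem* consists of a distribution over states and a set of valid answers for each state. Success probabilities are averaged over this distribution. Replacing a measurement by a simulation changes its success probability in any task by at most $\epsilon$.

Let $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ be the fidelity and $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ the trace distance. Since $T\le\sqrt{1-F^2}$ and $F$ is multiplicative,
$$
T(\rho^{\otimes n},\sigma^{\otimes n})\le\sqrt{2n\,(1-F(\rho,\sigma))}.\tag{1}
$$
Thus the relevant accuracy for tomography is infidelity $1-F$ of order $1/n$.

## II. Previous results

Haah, Harrow, Ji, Wu and Yu [1] showed that collective measurements reach infidelity $\delta$ with $\tilde O(dr/\delta)$ copies, whereas independent measurements need $\tilde\Omega(dr^2/\delta^2)$. The logarithm in the upper bound is unnecessary, both in trace distance [2] and in infidelity [3]. Ref. [1] closes by asking whether adaptive measurements are asymptotically weaker than collective ones.

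For tomography this is now understood. Adaptive measurements need $\Omega(d^3/\epsilon^2)$ copies for trace distance $\epsilon$ [4], and they reach infidelity $\delta$ with $\tilde O(dr^2/\delta)$ copies [4, 5]. For $t$-copy protocols, the cost in trace distance exceeds the collective cost by a factor $\Theta(\max(1,r/\sqrt t))$ [3, 6–8]. The saving is thus at most of order $d$.

Other tasks give separations that are exponential in the number of qubits. The saving is of order $\sqrt d$ for testing purity, and of order $d$ up to logarithms for estimating all Pauli expectation values [9, 10]. Related separations hold against $t$-copy protocols [11]. In local parameter estimation, Das et al. [12] exhibit a factor $d+1$ and conjecture that it is the largest possible. We know of no published task in which the saving over adaptive measurements grows faster than $d$.

### A. Origin of the techniques

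Like the lower bound in Ref. [1], ours views a measurement as a communication protocol. A short outcome carries little information, so we cannot finish with Fano's inequality. We use instead an idea from two-party communication. Montanaro [13] showed that sampling the outcome of a quantum protocol with $D$-dimensional messages can require $\Omega(D)$ classical bits. His proof rests on the Gaussian inequality of Chakrabarti and Regev [14]. Lemma 1 is an entropic version of that inequality, and its proof follows their strategy. Our test function is modeled on Vogel's criterion for nonclassical light [15].

The main new step is to embed such a protocol in tomography with $D=\Theta(dr)$, although each copy has dimension only $d$. A collective measurement recovers the $D$-dimensional messages by a variant of port-based teleportation [16]. This can be read as a finite-sample form of local asymptotic normality [17] for a single excitation. A separable measurement learns only $O(1/r)$ bits about the messages per $n$ copies. The two effects multiply to give $dr^2$.

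States with a tilted support, and bounds on their Fisher information, are used by Nayak and Zhou [8]. Such bounds go back to Gill and Massar [18]. The passage from Fisher information to mutual information is from Ref. [19] and was applied to tomography in Ref. [7].

## III. Review of Gaussian and entropy inequalities

Let $\mathcal G$ be the standard Gaussian measure on $\mathbb R^p$. We identify $\mathbb C^D$ with $\mathbb R^{2D}$, so a complex coordinate has mean square $2$. Write $\mathrm{KL}(\mu)$ for the relative entropy of $\mu$ with respect to $\mathcal G$. We use the chain rule and data processing for relative entropy, and the following standard facts [20].

1. *Logarithmic Sobolev inequality.* If $\mu$ has a smooth density $f$ with respect to $\mathcal G$, then $\mathrm{KL}(\mu)\le\frac12\mathbb E_\mu|\nabla\ln f|^2$.
2. *Pinsker's inequality.* If $|\phi|\le1$, then $|\mathbb E_\mu\phi-\mathbb E_{\mathcal G}\phi|\le\sqrt{2\,\mathrm{KL}(\mu)}$.
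3. *Rare events.* If $\mathcal G(E)\le e^{-u}$ with $u>0$, then $\mu(E)\le(\mathrm{KL}(\mu)+\ln2)/u$.
4. *Projections.* A fixed subspace of dimension at most $p/20$ contains more than $1/10$ of the squared norm of a Gaussian vector with probability at most $e^{-cp}$.
5. *Hoeffding's inequality.* The average of $K$ independent variables in $[-1,1]$ exceeds its expectation by at least $u$ with probability at most $e^{-Ku^2/2}$.

## IV. Bound on inner products

If little is known about two independent Gaussian vectors, their inner product still contains almost all of its Gaussian noise. Its mean can be shifted, but its distribution cannot acquire fine structure.

**Lemma 1.** *Let $X\sim\mu$ and $X'\sim\nu$ be independent vectors in $\mathbb R^p$, and suppose $\kappa=(\mathrm{KL}(\mu)+\mathrm{KL}(\nu)+1)/p$ is finite. Then, for an absolute constant $C$,*
$$
\left|\mathbb E\cos\left(\sqrt6\,\frac{X\cdot X'}{|X'|}\right)\right|\le e^{-2.7}+C\sqrt\kappa .
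$$

*Proof.* We may assume $\kappa\le1$. Let $h=\lceil p/20\rceil$ and draw $X'_1,\dots,X'_h$ from $\nu$, independently of each other and of $X$. They are almost surely linearly independent. Let $e_1,\dots,e_h$ be their Gram–Schmidt orthonormalization, and put $\xi_i=X\cdot e_i$.

Given all the $X'_j$, the law of $(\xi_1,\dots,\xi_h)$ has relative entropy at most $\mathrm{KL}(\mu)$ with respect to the standard Gaussian on $\mathbb R^h$. Let $\mu_i$ be the law of $\xi_i$ given $\xi_1,\dots,\xi_{i-1}$ and all the $X'_j$. By the chain rule, some fixed $i$ satisfies
$$
\mathbb E\,\mathrm{KL}(\mu_i)\le\mathrm{KL}(\mu)/h\le20\kappa .
$$
For this $i$, write
$$
\frac{X\cdot X'_i}{|X'_i|}=b+a\xi_i,\qquad a=\frac{e_i\cdot X'_i}{|X'_i|}.
$$
Both $a$ and $b$ are determined by the variables on which $\mu_i$ is conditioned. For a standard normal $\xi$ we have $|\mathbb E\cos(\sqrt6(b+a\xi))|\le e^{-3a^2}$. The pair $(X,X'_i)$ has the law of $(X,X')$, so Pinsker's and Jensen's inequalities bound the left side of the lemma by
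$$
\mathbb E\,e^{-3a^2}+\sqrt{40\kappa}\le e^{-2.7}+\Pr[a^2<0.9]+\sqrt{40\kappa}.
$$
Now $1-a^2$ is the fraction of $|X'_i|^2$ in the span of $X'_1,\dots,X'_{i-1}$. This span is independent of $X'_i$ and has dimension at most $p/20$. Facts 3 and 4 give $\Pr[a^2<0.9]\le\kappa/c$. ∎

## V. Simulation by tomography

**Theorem 2.** *Fix $\epsilon\in(0,1)$. Every measurement on $n$ copies can be simulated with error $\epsilon$ on rank $r$ by an adaptive measurement on $O(ndr^2)$ copies.*

This follows from a bound on adaptive tomography that is due, up to logarithms, to Refs. [4, 5]. The Appendix proves the form we need.

**Lemma 3.** *Fix $\eta\in(0,1)$. For every $\delta\in(0,1)$ there is an adaptive measurement on $O(dr^2/\delta)$ copies which, for every $\rho$ of rank at most $r$, outputs a state $\tilde\rho$ with $1-F(\rho,\tilde\rho)\le\delta$ with probability at least $1-\eta$.*

*Proof of Theorem 2.* Apply Lemma 3 with $\delta=\epsilon^2/(8n)$ and $\eta=\epsilon/2$. Output $x$ with probability $\operatorname{tr}(M_x\tilde\rho^{\otimes n})$. By Eq. (1), the error is at most $\eta+\sqrt{2n\delta}=\epsilon$. ∎

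### A. Measurements on few copies

Theorem 2 can be optimal only when $n$ is large enough, because independent measurements on $O(n^2d^2)$ copies always suffice. We include the short argument.

Measure each copy with the POVM $d\,vv^\dagger\,\mathrm dv$, where $\mathrm dv$ is the uniform measure on unit vectors, and set $\hat\rho=(d+1)vv^\dagger-I$. Then $\Delta=\hat\rho-\rho$ has mean zero, and $\mathbb E(\operatorname{tr}A\Delta)^2\le3|A|^2$ for Hermitian $A$ [21].

We may assume each $M_x$ is invariant under permutations of the copies. Estimate $p_x=\operatorname{tr}(M_x\rho^{\otimes n})$ by the average $\hat p_x$ of $\operatorname{tr}(M_x\bigotimes_{a\in S}\hat\rho_a)$ over all $n$-element sets $S$ of copies. Let $\{M_{x,j}\}_x$ be the POVM on $j$ copies obtained by inserting $\rho$ in the other $n-j$ positions. Then
$$
\hat p_x-p_x=\sum_{j=1}^n\frac{\binom nj}{\binom Nj}\sum_{|S|=j}\operatorname{tr}\Big(M_{x,j}\bigotimes_{a\in S}\Delta_a\Big).
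$$
Terms with different $S$ are uncorrelated, and each trace has variance at most $3^j|M_{x,j}|^2\le3^j(\operatorname{tr}M_{x,j})^2$. Since $\binom nj^2/\binom Nj\le(n^2/N)^j$ and $\sum_x\operatorname{tr}M_{x,j}=d^j$,
$$
\mathbb E\sum_x|\hat p_x-p_x|\le\sum_{j\ge1}(3n^2d^2/N)^{j/2}.
$$
Sampling from the probability vector nearest to $\hat p$ in $\ell_1$ gives the simulation.

## VI. Lower bounds

**Theorem 4.** *There are absolute constants $c,n_0$ with the following property. Let $2\le r\le d$ and $n\ge\max(r^2,n_0)$. Then there is a measurement on $n$ copies, with at most $d^4$ outcomes, such that every separable measurement simulating it with error $1/100$ on rank $r$ uses*
$$
N\ge c\,ndr^2
$$
*copies.*

Once the rank exceeds a constant, the error can be taken close to one, and entanglement within bounded batches does not help.

**Theorem 5.** *For every $\eta\in(0,1/2)$ there are $c,r_0$ such that the following holds for $r_0\le r\le d$.*

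*(a) If $n\ge r^2$, there is a search problem on states of rank at most $r$, with answers of $O(\ln d)$ bits, that a collective measurement on $n$ copies solves with probability at least $1-\eta$. Every separable measurement on at most $cndr^2$ copies solves it with probability at most $\eta$.*

*(b) If $n\ge tdr^6$, statement (a) holds with $t$-copy protocols in place of separable measurements.*

### A. The hard states

Let $k,m,\ell$ be positive integers, and put $D=mk$ and $s=1/(2m\ell)$. For $Z\in\mathbb C^{m\times k}\cong\mathbb C^D$, define a state of rank $k$ on $\mathbb C^k\oplus\mathbb C^m$ by
$$
\rho_Z=\frac{B_ZB_Z^\dagger}{g(Z)},\qquad B_Z=\begin{pmatrix}I_k\\ \sqrt s\,Z\end{pmatrix},\qquad g(Z)=k+s|Z|^2 .
$$
With $\lambda=|Z|^2/(2D)$ we have $g(Z)=k(1+\lambda/\ell)$. For Gaussian $Z$ and large $D$, $\lambda$ is close to one. So among $\ell$ copies, about one is found in $\mathbb C^m$. That copy holds the row index of $Z$. The column index can be recovered from its correlations with the other copies.

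**Lemma 6.** *There is a quantum operation on $\ell$ copies, independent of $Z$ and with a success flag, that acts on $\rho_Z^{\otimes\ell}$ as follows for $Z\ne0$. It succeeds with probability at least $\lambda e^{-\lambda}$. On success, it outputs a state within trace distance $k/\sqrt\ell$ of the pure state $|Z\rangle=Z/|Z|\in\mathbb C^D$.*

The hard state is a direct sum of $2K$ such blocks,
$$
\rho=\frac1{2K}\bigoplus_{j=1}^{2K}\rho_{Z_j},\qquad Z_1,\dots,Z_{2K}\sim\mathcal G\ \text{ independent},\tag{2}
$$
padded with zeros to dimension $d$. A separable measurement on this state behaves like a short classical conversation among parties who hold the $Z_j$.

**Lemma 7.** *Every separable measurement on $N$ copies of the state (2) has a refinement, with outcome $Y$, such that $Z_1,\dots,Z_{2K}$ are independent given $Y$. Their conditional laws $\mu_{j,Y}$ satisfy*
$$
\mathbb E\sum_{j=1}^{2K}\mathrm{KL}(\mu_{j,Y})\le\frac N{\ell k}.
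$$

Here refinement means that the original outcome is a function of $Y$. We prove the two lemmas in Secs. VI C and VI D.

### B. Proof of Theorems 4 and 5(a)

*Parameters.* Fix $K\ge1$ and $\alpha\in(0,1)$. All constants below may depend on them. Assume $r\ge2K$, $d\ge d_0$ and $n\ge\max(r^2,n_0)$, with $d_0,n_0$ sufficiently large. Choose $L$ with $(3/4)^L\le\alpha/(8K)$, and set
$$
\ell=\Big\lfloor\frac n{4KL}\Big\rfloor,\qquad m=\Big\lfloor\frac d{4K}\Big\rfloor,\qquad k=\max(1,\lfloor c_1r\rfloor).
$$
Take $c_1\le1/(4K)$ small enough, and $n_0$ large enough, that $k/\sqrt\ell\le\alpha/(8K)$. Then $2Kk\le r$ and $2K(k+m)\le d$, so the state (2) has admissible rank and dimension. Moreover,
$$
\ell kD=\ell mk^2=\Theta(ndr^2).\tag{3}
$$

*The score.* Let $U_x$ range over the $D^2$ clock-and-shift unitaries on $\mathbb C^D$, which satisfy $\operatorname{tr}U_x^\dagger U_y=D\delta_{xy}$. The matrices $\overline{U_x}/\sqrt D$, read as vectors, form the Bell basis of $\mathbb C^D\otimes\mathbb C^D$. Regard $Z,Z'$ as column vectors. Measuring $|Z\rangle\otimes|Z'\rangle$ in this basis gives $x$ with probability
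$$
\frac{|\zeta_x|^2}{D|Z|^2},\qquad\text{where}\quad\zeta_x=\frac{Z^{\mathsf T}U_xZ'}{|Z'|}.
$$
We give the outcome $x$ the score
$$
S(Z,Z',x)=-\cos(\sqrt6\operatorname{Re}\zeta_x).
$$
An answer is a list $(x_1,\dots,x_K)$, and its $i$th score is $S_i=S(Z_{2i-1},Z_{2i},x_i)$.

*The ideal experiment.* Suppose each $x_i$ comes from an exact Bell measurement on $|Z_{2i-1}\rangle\otimes|Z_{2i}\rangle$. The scores are then independent. For fixed $x$, the pair $(\zeta_x,|Z|)$ has the law of $(\zeta,|Z|)$, where $\zeta$ is the first coordinate of $Z$. Summing over the $D^2$ outcomes gives
$$
\mathbb E\,S_i=-\mathbb E\Big[\cos(\sqrt6\operatorname{Re}\zeta)\,|\zeta|^2\frac D{|Z|^2}\Big].
$$
As $D\to\infty$, the variable $D/|Z|^2$ tends to $1/2$ in $L^2$. For a standard normal $\xi$ we have $\mathbb E\cos(\sqrt6\xi)=e^{-3}$ and $\mathbb E\,\xi^2\cos(\sqrt6\xi)=-5e^{-3}$. Hence $\mathbb E\,S_i\to2e^{-3}=0.0995\ldots$, and for $d\ge d_0$,
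$$
\mathbb E\,S_i\ge0.099.\tag{4}
$$

*The collective measurement.* Define a measurement $M$ on $n$ copies as follows.

1. Measure which block each copy lies in.
2. For each block, run the operation of Lemma 6 on $L$ disjoint groups of $\ell$ copies, and keep the first successful output.
3. Measure the outputs of blocks $2i-1$ and $2i$ in the Bell basis to obtain $x_i$.

If some block has too few copies or no success, return a fixed answer.

A block receives $n/(2K)\ge2L\ell$ copies on average. By the Chernoff bound, it receives fewer than $L\ell$ with probability at most $e^{-n/(16K)}$. Also $\lambda e^{-\lambda}\ge1/4$ for $\lambda\in[1/2,2]$. So the joint law of the $Z_j$ and the answer differs from that in the ideal experiment, in total variation, by at most
$$
2K\Big(e^{-n/(16K)}+\Pr\big[\lambda\notin[\tfrac12,2]\big]+(3/4)^L+k/\sqrt\ell\Big)\le\alpha.\tag{5}
$$

*Separable measurements.* Consider a separable measurement on $N\le\beta\ell kD$ copies, where $\beta>0$ is a small constant, and let $Y$ be given by Lemma 7. Put
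$$
\kappa_Y=\frac{1+\sum_j\mathrm{KL}(\mu_{j,Y})}{2D},\qquad\text{so that}\qquad\mathbb E\,\kappa_Y\le\frac\beta2+\frac1{2D}.\tag{6}
$$
Given $Y$, the answer is fixed and the $Z_j$ are independent. Therefore the scores are conditionally independent.

The number $\operatorname{Re}(Z^{\mathsf T}U_xZ')$ is the real inner product of $Z$ with $\overline{U_xZ'}$. The map $Z'\mapsto\overline{U_xZ'}$ is orthogonal on $\mathbb R^{2D}$, so it preserves norms and $\mathrm{KL}$. Lemma 1 now gives, for every $i$,
$$
\mathbb E[S_i\mid Y]\le0.068+C\sqrt{\kappa_Y}.\tag{7}
$$

*Proof of Theorem 4.* Take $K=1$ and $\alpha=0.001$. Then $M$ has $D^2\le d^4$ outcomes. By Eqs. (4) and (5), a simulation of $M$ with error $0.01$ has expected score at least $0.099-2(0.001+0.01)=0.077$. For small $\beta$ and large $d_0$, Eqs. (6) and (7) bound the expected score of our separable measurement by $0.07$. Thus a separable simulation needs $N>\beta\ell kD$, which is $\Omega(ndr^2)$ by Eq. (3).

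If $d<d_0$, it suffices to prove $N=\Omega(n)$. Consider the test that accepts when all $n$ copies are found in $|0\rangle$. It accepts $\operatorname{diag}(1,0)$ with certainty and $\operatorname{diag}(1-1/n,1/n)$ with probability at most $1/e$. The $N$th tensor powers of these states are at trace distance at most $N/n$, so a simulation needs $N\ge n/2$. ∎

*Proof of Theorem 5(a).* Take $\alpha=\eta/2$, and choose $K$ with $e^{-K/20000}\le\eta/2$. Call an answer valid if its average score is at least $0.085$. This is well defined because $\rho$ determines the $Z_j$. There are $D^{2K}\le d^{4K}$ possible answers.

By Eq. (4), Hoeffding's inequality and Eq. (5), the measurement $M$ gives a valid answer with probability at least $1-\eta$.

For small $\beta$ and large $d_0$, Eq. (6) and Markov's inequality show that $C\sqrt{\kappa_Y}\le0.007$ with probability at least $1-\eta/2$. For such $Y$, the scores are independent with means at most $0.075$. By Hoeffding's inequality, the answer is then valid with probability at most $\eta/2$. The separable measurement therefore succeeds with probability at most $\eta$.

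Finally, choose $r_0\ge\max(2K,d_0,\sqrt{n_0})$ so that the standing assumptions hold, and use Eq. (3). ∎

### C. Joint measurement

*Proof of Lemma 6.* Let $V=(\mathbb C^k)^{\otimes\ell}$, and let $V_1$ be the subspace of $(\mathbb C^k\oplus\mathbb C^m)^{\otimes\ell}$ in which exactly one copy lies in $\mathbb C^m$. Define $A_Z=\sum_{i=1}^\ell Z^{(i)}:V\to V_1$, where $Z^{(i)}$ applies the matrix $Z$ to the $i$th factor. The summands have orthogonal ranges.

Measure the projector onto $V_1$, and declare success if the state is found there. The unnormalized state on success is $sA_ZA_Z^\dagger/g(Z)^\ell$. Its trace is
$$
\frac{s\ell k^{\ell-1}|Z|^2}{g(Z)^\ell}=\frac{\lambda}{(1+\lambda/\ell)^\ell}\ge\lambda e^{-\lambda}.
$$

Since $A_Z$ is linear in $Z$, there is a fixed linear map
$$
W:(\mathbb C^m\otimes\mathbb C^k)\otimes V\to V_1,\qquad W(Z\otimes v)=A_Zv .
$$
The state on success is proportional to $W\omega W^\dagger$, where $\omega=|Z\rangle\langle Z|\otimes I_V/k^\ell$. From $A_{Z'}^\dagger A_Z=\sum_i(Z'^\dagger Z)^{(i)}$ we obtain
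$$
W^\dagger W=\sum_{i=1}^\ell\sum_{b,b'=1}^kI_m\otimes|b\rangle\langle b'|\otimes|b\rangle\langle b'|^{(i)}=k\sum_{i=1}^\ell\Phi_i .
$$
Here $\Phi_i$ projects the column register $\mathbb C^k$ and the $i$th factor of $V$ onto their maximally entangled state.

Let $W=U\sqrt{W^\dagger W}$ be the polar decomposition. The map $U^\dagger$ is an isometry on the range of $W$, which supports our state, so we can apply it. The normalized result is
$$
\sqrt H\,\omega\sqrt H,\qquad H=\frac{k^2}\ell\sum_i\Phi_i .
$$
Indeed, the normalized partial trace of $\Phi_i$ over the $i$th factor of $V$ is $I/k^2$. Thus $\operatorname{tr}\omega\Phi_i=k^{-2}$ and $\operatorname{tr}\omega\Phi_i\Phi_j=k^{-4}$ for $i\ne j$, which gives
$$
\operatorname{tr}\omega H=1,\qquad\operatorname{tr}\omega(H-I)^2=\frac{k^2-1}\ell .
$$
If $\psi$ purifies $\omega$, then $\psi$ and $\sqrt H\psi$ are unit vectors. Since $|\sqrt u-1|\le|u-1|$ for $u\ge0$, their distance is at most $k/\sqrt\ell$. The trace distance between $\sqrt H\omega\sqrt H$ and $\omega$ is no larger. Discarding $V$ gives the required output. ∎

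### D. Separable measurement

*Proof of Lemma 7.* Write each POVM element as a finite sum of operators $\bigotimes_{a=1}^Nu_au_a^\dagger$ with unnormalized vectors $u_a$, and treat the summands as separate outcomes. Since $\rho$ is block diagonal, we may replace each $u_au_a^\dagger$ by the sum of its compressions to the $2K$ blocks and refine again. After dropping zero terms, we obtain a POVM $\{E_y\}$ on $N$ copies of the span of the blocks. In each $E_y=\bigotimes_au_au_a^\dagger$, the vector $u_a=(v_a,w_a)\in\mathbb C^k\oplus\mathbb C^m$ lies in a single block $j_a$. The probability of $y$ is
$$
P_y=\prod_{a=1}^N\frac{h_a}{2K\,g(Z_{j_a})},\qquad h_a=\big|v_a+\sqrt s\,Z_{j_a}^\dagger w_a\big|^2 .
$$
This is a product of functions of the individual $Z_j$, which proves conditional independence.

Let $\nabla_j$ be the gradient in the $2D$ real coordinates of $Z_j$. Apply the logarithmic Sobolev inequality to the posterior of $(Z_1,\dots,Z_{2K})$ and average over $Y$. This gives
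$$
\mathbb E\sum_j\mathrm{KL}(\mu_{j,Y})\le\frac12\sum_j\mathbb E\,|\nabla_j\ln P_Y|^2.\tag{8}
$$
Fix $Z_1,\dots,Z_{2K}$ outside the null set where some $h_a$ vanishes. Differentiating $\sum_yP_y=1$ twice gives
$$
\sum_yP_y|\nabla_j\ln P_y|^2=-\sum_yP_y\nabla_j^2\ln P_y .
$$
Write $g=g(Z_j)$. For $j_a=j$, direct differentiation gives $\nabla_j^2h_a=4sk|w_a|^2$ and $|\nabla_jh_a|^2=4s|w_a|^2h_a$. Also $\nabla_j^2g=4smk$. Hence
$$
\nabla_j^2\ln h_a=\frac{4s(k-1)|w_a|^2}{h_a},\qquad\nabla_j^2\ln g\le\frac{4smk}g .
$$
For each copy $a$ we have the two identities
$$
\sum_{y:\,j_a=j}P_y=\frac1{2K},\qquad\sum_{y:\,j_a=j}P_y\frac{|w_a|^2}{h_a}=\frac m{2Kg}.
$$
To see this, note that each left side equals $\sum_y\operatorname{tr}(E_yR)=\operatorname{tr}R$, where $R$ is $\rho^{\otimes N}$ with its $a$th factor replaced. In the first identity the replacement is $\rho_{Z_j}/(2K)$ on block $j$. In the second it is the projector onto the summand $\mathbb C^m$ of block $j$, divided by $2Kg$.

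Combining these formulas,
$$
\sum_yP_y|\nabla_j\ln P_y|^2\le\frac N{2K}\cdot\frac{4smk-4sm(k-1)}g\le\frac N{2K}\cdot\frac2{\ell k},
$$
where we used $g\ge k$ and $s=1/(2m\ell)$. Summing over $j$ in Eq. (8) proves the lemma. ∎

### E. Measurements on $t$ copies

We dilute the state so that a batch rarely contains two useful copies.

*Proof of Theorem 5(b).* Take the problem of part (a) with error $\eta/2$, dimension $d-1$, rank $r-1$ and $r^2$ copies. Separable measurements on $N_0=\Theta(dr^4)$ copies solve it with probability at most $\eta/2$. Replace each state $\rho$ by
$$
\rho'=(1-\theta)|0\rangle\langle0|\oplus\theta\rho,\qquad\theta=2r^2/n,
$$
and keep the same valid answers. This state has dimension $d$ and rank at most $r$.

By measuring which summand each copy lies in, we obtain at least $r^2$ copies of $\rho$ from $n$ copies of $\rho'$, except with probability $e^{-r^2/4}\le\eta/2$. So a collective measurement solves the new problem with probability at least $1-\eta$.

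Now take a $t$-copy protocol on $N\le cndr^2$ copies of $\rho'$. We imitate it by an adaptive measurement on copies of $\rho$. When it requests a batch, mark each position independently with probability $\theta$. Put a copy of $\rho$ in each marked position and $|0\rangle$ in the others. Abort if a batch has two or more marks, or if the total number of marks exceeds $N_0$. Every measurement actually performed then acts on at most one copy of $\rho$.

The probability of aborting is at most
$$
\frac{Nt\theta^2}2+\frac{N\theta}{N_0}\le\frac{2c\,tdr^6}n+\frac{2c\,dr^4}{N_0}.
$$
This is at most $\eta/2$ for small $c$. The imitation is separable and succeeds with probability at most $\eta/2$, so the $t$-copy protocol succeeds with probability at most $\eta$. ∎

## VII. Discussion

Theorems 2, 4 and 5 give the size of the separation asked about in Ref. [1], maximized over all tasks with classical answers. It is $\Theta(dr^2)$ for every $r\ge2$. Some collective measurements cost as much to imitate as it costs to learn their entire $n$-copy input.

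The hard states lie on the boundary of the state space, and the collective measurement uses only a constant number of excitations. The result therefore does not conflict with the linear bound conjectured for local parameter estimation [12]. Theorem 5(b) and Eq. (1) also show that the $\sqrt t$ gain of $t$-copy tomography in trace distance has no analogue at very small infidelity. For $r\ge r_0$ and $\delta\le c/(tdr^6)$, a $t$-copy protocol needs $\Omega(dr^2/\delta)$ copies.

Our bounds leave some ranges open. The lower bound does not cover pure states, because it needs two blocks with no coherence between them. For $n_0\le n<r^2$, Theorem 4 with rank $\lfloor\sqrt n\rfloor$ gives $\Omega(n^2d)$, while Sec. V gives $O(\min(n^2d^2,ndr^2))$. We have also not optimized the condition $n\ge tdr^6$.

## Appendix: Adaptive tomography in infidelity

We prove Lemma 3. The first step refines an estimate scale by scale, in the spirit of Refs. [4, 5], using the estimator of Ref. [22]. Call a Hermitian matrix $\sigma$ a *$\gamma$-approximation* of $\rho$ if
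$$
\tfrac12\sigma\le\rho+\gamma I\le2\sigma .
$$
This implies $\sigma\ge\gamma I/2$. If an earlier failure makes a later step undefined, we output an arbitrary state.

*Step 1: a spectral approximation.* The identity is a $1$-approximation. Given a $\gamma$-approximation $\sigma$, put $R=\sqrt{\gamma/2}\,\sigma^{-1/2}\le I$ and $\tau=R\rho R$. Then $\tau\le\gamma I$ has rank at most $r$, so $\operatorname{tr}\tau\le r\gamma$.

Measure the POVM with elements $d\,Rvv^\dagger R\,\mathrm dv$ and $I-R^2$. Record $X=(d+1)vv^\dagger-I$ on outcome $v$, and $X=0$ on the last outcome. The moments of the uniform measure give $\mathbb EX=\tau$. For a unit vector $w$ and $j\ge2$ they also give
$$
d\int(v^\dagger\tau v)\,|w^\dagger v|^{2j}\,\mathrm dv\le\frac{(j+1)!\operatorname{tr}\tau}{(d+1)^j},\qquad\text{hence}\qquad\mathbb E|w^\dagger Xw|^j\le2(j+1)!\,r\gamma .
$$
By Bernstein's inequality [20, Theorem 2.10], the mean of $N$ samples of $w^\dagger Xw$ deviates from $w^\dagger\tau w$ by more than $\sqrt{32r\gamma u/N}+2u/N$ with probability at most $2e^{-u}$. Take a union bound over a $1/4$-net of the unit sphere, of size at most $9^{2d}$. It follows that $N=O(r(d+\ln(1/\eta'))/\gamma)$ copies give a sample mean $\hat\tau$ with $\|\hat\tau-\tau\|\le\gamma/16$, except with probability $\eta'$.

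On this event, $\hat\rho=R^{-1}\hat\tau R^{-1}$ satisfies
$$
\pm(\hat\rho-\rho)\le\tfrac18\sigma\le\tfrac12\big(\rho+\tfrac\gamma2I\big).
$$
Thus $\hat\rho+\gamma I/2$ is a $(\gamma/2)$-approximation. To reach $\gamma=2^{-J}$, run rounds $j=0,\dots,J-1$ with $\eta'=2^{j-J-1}\eta$. The total failure probability is at most $\eta/2$, and the total cost is $O(dr/\gamma)$ for fixed $\eta$.

*Step 2: the first $r$ rows.* Suppose $\sigma$ is a $\gamma$-approximation. Work in its eigenbasis $e_1,\dots,e_d$, with $\sigma_1\ge\dots\ge\sigma_d$, and let $Q$ project onto the coordinates $j>r$. Since $\rho$ has rank at most $r$, we have $\sigma_j\le2\gamma$ for $j>r$. Consequently,
$$
\rho_{ii}\le2\sigma_i,\qquad\sigma_i+\sigma_j\ge\gamma,\qquad\operatorname{tr}Q\rho\le4r\gamma,\qquad|Q\rho Q|^2\le16r\gamma^2.\tag{A1}
$$
Put $b=1/(2r)$. Let $a_j=1/(2r)$ for $j\le r$, and $a_j=1/(2d)$ for $j>r$. For $i\le r$, $j>i$ and a fourth root of unity $z$, take the POVM element $\frac14uu^\dagger$ with $u=\sqrt{a_j}\,e_i+z\sqrt b\,e_j$. Add the elements $b\,e_ie_i^\dagger$ for $i\le r$. The sum of all these elements is at most $I$, so one further outcome completes the POVM.

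To estimate $\rho_{ij}$, record $\bar z/\sqrt{a_jb}$ on outcome $(i,j,z)$ and zero otherwise. This estimator is unbiased, with second moment $2r\rho_{ii}+\rho_{jj}/a_j$. To estimate $\rho_{ii}$, record $1/b$ on the outcome $b\,e_ie_i^\dagger$ and zero otherwise. This has second moment $2r\rho_{ii}$.

Define
$$
|\Delta|_\sigma^2=\sum_{i,j}\frac{|\Delta_{ij}|^2}{\sigma_i+\sigma_j},
$$
and let $|\Delta|_*^2$ be the same sum restricted to $\min(i,j)\le r$. Average the estimators over $N$ copies to form a Hermitian matrix $\bar\rho$, with zeros in the remaining entries. By Eq. (A1),
$$
\mathbb E|\bar\rho-\rho|_*^2\le\frac2N\Big(4r\cdot dr+\frac{2dr\operatorname{tr}Q\rho}\gamma\Big)\le\frac{24dr^2}N.\tag{A2}
$$
Let $\tilde\rho$ minimize $|\bar\rho-\tilde\rho|_*$ among states of rank at most $r$ of which $\sigma$ is a $\gamma$-approximation. This set is compact and contains $\rho$. Applying Eq. (A1) to both states gives
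$$
|\tilde\rho-\rho|_\sigma^2\le4|\bar\rho-\rho|_*^2+32r\gamma.\tag{A3}
$$

*Step 3: fidelity.* Put $A=\rho+\gamma I$, $B=\tilde\rho+\gamma I$ and $\Delta=A-B$. Let $A$ and $B$ have eigenpairs $(\alpha_i,f_i)$ and $(\beta_j,f'_j)$. Then
$$
|\sqrt A-\sqrt B|^2=\sum_{i,j}\frac{|f_i^\dagger\Delta f'_j|^2}{(\sqrt{\alpha_i}+\sqrt{\beta_j})^2}\le\sum_{i,j}\frac{|f_i^\dagger\Delta f'_j|^2}{\alpha_i+\beta_j}\le2|\Delta|_\sigma^2 .
$$
The last step holds because the positive definite map $X\mapsto AX+XB$ dominates $X\mapsto(\sigma X+X\sigma)/2$ in the Frobenius inner product, and inversion reverses this order.

The matrix $\sqrt A-\sqrt\gamma I-\sqrt\rho$ has rank at most $r$ and operator norm at most $\sqrt\gamma$. The same holds with $B$ and $\tilde\rho$. Hence $|\sqrt\rho-\sqrt{\tilde\rho}|\le\sqrt2\,|\Delta|_\sigma+2\sqrt{r\gamma}$. Since $F(\rho,\tilde\rho)\ge\operatorname{tr}\sqrt\rho\sqrt{\tilde\rho}$, Eq. (A3) gives
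$$
1-F(\rho,\tilde\rho)\le\tfrac12|\sqrt\rho-\sqrt{\tilde\rho}|^2\le8|\bar\rho-\rho|_*^2+68r\gamma .
$$
Let $\gamma$ be the largest power of two not exceeding $\delta/(136r)$, and take $N=\lceil768\,dr^2/(\delta\eta)\rceil$ in Step 2. By Eq. (A2) and Markov's inequality, the right side exceeds $\delta$ with probability at most $\eta/2$. Together with Step 1, this proves Lemma 3. ∎
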